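\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\noindent{\Large\bf A graph rule for limit cycles of combinatorial threshold-linear networks with strong inhibition}\\

\noindent Claude. Autonomous unpublished manuscript

\paragraph{Abstract.}
A combinatorial threshold-linear network is determined by a directed graph and two inhibitory weights, $-1+\eps$ and $-1-\delta$. Much is known about how the graph controls the fixed points, but dynamic attractors have mostly been found by simulation. We study the regime in which the graph and $\eps\in(1/2,1)$ are fixed and $\delta$ is sufficiently large. We give an explicit combinatorial rule that moves activity along the edges, and prove that every periodic orbit of the rule yields a stable limit cycle with the predicted sequence. For a class of oriented graphs with no sinks, including those of girth at least seven and the cyclic unions of independent sets, these limit cycles attract a fraction of initial conditions that tends to one as $\delta\to\infty$. In the same regime, two explicit constructions outside this class show new behavior. An oriented graph on $2m$ vertices has at least $(m-1)!$ stable limit cycles, so limit cycles can vastly outnumber the possible fixed point supports. An oriented graph on 36 vertices has positive topological entropy.

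\tableofcontents

\section{Introduction}

Many neural circuits produce ordered sequences of activity without any patterned input. The order must then be written in the wiring, and a basic problem is to learn how to read it. Morrison, Degeratu, Itskov and Curto \cite{MDIC} introduced combinatorial threshold-linear networks (CTLNs) as a setting where this problem is sharply posed: the neurons are identical, and the only structure is a directed graph. They proved that an oriented graph with no sinks gives bounded activity and no stable fixed points. Their simulations showed limit cycles, quasiperiodicity and chaos appearing instead, and they asked which features of the graph decide the outcome.

The theory of fixed points has since advanced considerably \cite{CGM,Notices,Geneson}. Rigorous results on dynamic attractors are scarcer. Bel, Cobiaga, Reartes and Rotstein \cite{Bel} proved that directed cycles give limit cycles, and Lienkaemper \cite{Lienkaemper} proved that acyclic graphs have no dynamic attractors. For graphs with competing cycles, predictions rest on a graphical algorithm \cite{chapter} and on a correspondence between attractors and certain ``core'' fixed points \cite{core,sequential}, both supported by simulation. We know of no published theorem that determines which way the activity turns at the branch points of such graphs.

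Here we obtain such a theorem when the inhibition along non-edges is strong. Throughout this introduction, the graph and $\eps\in(1/2,1)$ are fixed, and $\delta$ is sufficiently large. We define a \emph{lexicographic rule}, which passes activity to the out-neighbor that has been supported most recently, breaking ties by looking further into the past. Theorem~\ref{thm:rule} states that, in any directed graph, each periodic orbit of this rule gives a stable limit cycle. Theorem~\ref{thm:complete} is a converse for oriented graphs with no sinks that satisfy three local conditions: these limit cycles attract all but a vanishing fraction of initial conditions. As applications, we determine the typical dynamics of the phone number networks of \cite{MDIC}, confirm the core fixed point prediction for 3-cycles, and give a 4-cycle for which it fails on typical initial conditions. We also show that predicting the outcome of the rule is PSPACE-complete.

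The same analysis reaches graphs on which the rule is inconclusive. Theorem~\ref{thm:factorial} shows that one bipartite graph on $2m$ vertices has a stable limit cycle for \emph{every} cyclic ordering of $m$ items. A network of $n$ neurons can therefore have $n^{(1/2-o(1))n}$ attractors, although it has only $2^n$ possible fixed point supports. In particular, attractors cannot in general be labeled by fixed point supports. Theorem~\ref{thm:chaos} proves that chaos occurs for an explicit oriented graph with no sinks.

The mechanism is that a silent neuron decays exponentially but is never forgotten. When several neurons reach threshold together, their competition amplifies these small traces until one neuron wins. The losers fire briefly and leave traces of their own. Our main tool, Lemma~\ref{lem:step}, computes the new traces and shows that they depend only logarithmically on the old ones. This is the source of stability.

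Several ingredients have relatives elsewhere. Reductions to discrete dynamics are known for other neural models \cite{Terman}. The comparison in our rule resembles lexicographic depth-first search \cite{CK}. Obtaining $(m-1)!$ attractors from one by permutation symmetry is the ``attractor crowding'' of Wiesenfeld and Hadley \cite{WH}, and a factorial count of heteroclinic sequences appears in \cite{Rabinovich}. For CTLNs, the work lies in proving that a suitable orbit exists and is stable. Large families of limit cycles in discrete Hopfield networks, where there can be at most $2^n$, are constructed in \cite{Kumar}.

\section{Preliminaries}

\subsection{The CTLN model}

Let $G$ be a simple directed graph on $n$ vertices, and let $0<\eps<1$ and $\delta,\theta>0$. The CTLN of $G$ is
\begin{equation}\label{eq:ctln}
\dot x_h=-x_h+[y_h]_+,\qquad y_h=\theta+\sum_l W_{hl}x_l,\qquad
W_{hl}=\begin{cases}0& l=h,\\ -a& l\to h,\\ -\beta&\text{otherwise,}\end{cases}
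\end{equation}
where $[y]_+=\max\{y,0\}$ and
\[
a=1-\eps,\qquad \beta=1+\delta .
\]
For large $\delta$ the parameters lie in the legal range $\eps<\delta/(1+\delta)$ of \cite{MDIC}. The state space is $\RR^n_{\ge0}$. Both it and the box $[0,\theta]^n$ are forward invariant.

A neuron is \emph{active} when $y_h>0$ and \emph{silent} otherwise. The \emph{sequence} of a solution lists the neurons whose rates exceed $3\theta/4$, in the order in which they do so, with immediate repetitions merged. A \emph{stable limit cycle} is an orbitally asymptotically stable periodic orbit.

A graph is \emph{oriented} if it has no pair of opposite edges, and a \emph{sink} is a vertex of out-degree zero. We write
\[
\Out(k)=\{l: k\to l\},\qquad N[l]=\{l\}\cup\{h:h\to l\}.
\]
Thus $N[l]$ consists of the neurons that do not strongly inhibit $l$.

\subsection{The lexicographic rule}

\begin{definition}
Let $i\to j\to k$ be a path of distinct vertices. Its set of \emph{contenders} is
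$C=\{l\in\Out(k): i\in N[l]\}$ if this set is nonempty, and $C=\Out(k)$ otherwise. The path is \emph{admissible} if
\begin{itemize}
\item $\Out(k)\ne\emptyset$, and $j\notin N[l]$ for all $l\in\Out(k)$, and
\item there is no edge from $C$ to $\Out(k)\cup\{k\}$.
\end{itemize}
\end{definition}

\begin{definition}
A \emph{state} $\alpha$ assigns to each vertex an \emph{age} in $\{0,1,2,\frac52,3,\frac72,\dots\}\cup\{\infty\}$, with unique vertices $k,j,i$ of ages $0,1,2$, which form a path $i\to j\to k$. We call $k$ the \emph{leader}. Suppose the path is admissible. A contender $w$ \emph{beats} another contender $l$ if
\[
\min\{\alpha(h):h\in N[w]\setminus N[l]\}<\min\{\alpha(h):h\in N[l]\setminus N[w]\}.
\]
For $w\in C$, let $\alpha^w$ be the state in which the \emph{winner} $w$ has age $0$, the \emph{losers} $C\setminus\{w\}$ have age $\frac52$, and all other ages have increased by $1$.

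The \emph{lexicographic rule} sends $\alpha$ to $\alpha^w$ if the path is admissible and $w$ beats every other contender. Otherwise it is undefined. A \emph{lexicographic cycle} is a periodic orbit of the rule.
\end{definition}

The leaders of a lexicographic cycle form a closed walk, which may repeat vertices. This walk determines the contenders at each step, and hence all the ages. Vertices that never contend have age $\infty$.

In the network, a neuron of finite age $\alpha$ will have rate roughly $\theta\mu(\alpha)$, where
\[
\mu(0)=1,\qquad \mu(\alpha)=\eps^{\alpha-1}\beta^{-\alpha}\ \ (\alpha=1,2,\dots),\qquad
\mu(\alpha)=\mu(\alpha+\tfrac12)\log\beta\ \ (\alpha=\tfrac52,\tfrac72,\dots).
\]

The assumption $\eps>1/2$ serves only to keep non-contenders silent. We therefore say that $\eps$ is \emph{allowed} for $G$ if $1/2<\eps<1$, or if $0<\eps<1$ and $C=\Out(k)$ for every path $i\to j\to k$ in $G$.

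\section{Mathematical results}

In all statements, ``sufficiently large $\delta$'' means larger than a threshold depending on the graph and $\eps$. The theorems are proved in Section~\ref{sec:proofs}.

\subsection{Limit cycles from the graph}

\begin{theorem}\label{thm:rule}
Let $G$ be a simple directed graph on $n$ vertices, and let $\eps$ be allowed.
\begin{itemize}
\item[(a)] For all sufficiently large $\delta$, each lexicographic cycle yields a stable limit cycle whose sequence is its list of leaders. If the cycle has $P$ steps, the period is $P\log(\beta/\eps)+O(\beta^{-1/2})$.
\item[(b)] Suppose the rule can be applied forever from a state $\alpha$ with finite ages. For all sufficiently large $\delta$, depending also on $\alpha$, the solution with $x_h(0)=\theta\mu(\alpha(h))$ has exactly the sequence given by the rule, and converges to one of these limit cycles.
\item[(c)] There are at most $n^3\,3^{n/3}$ lexicographic cycles.
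\end{itemize}
\end{theorem}

\subsection{Graphs for which the rule describes typical solutions}

\begin{definition}
An oriented graph with no sinks is \emph{unambiguous} if:
\begin{itemize}
\item[(U1)] no edge joins two out-neighbors of one vertex (there is no transitive triangle);
\item[(U2)] if $|\Out(k)\cap\Out(k')|\ge2$, then $\Out(k)=\Out(k')$;
\item[(U3)] if $|\Out(k')|\ge3$ and $\Out(k)\ne\Out(k')$, then the sets $N[l]\cap\Out(k')$, for $l\in\Out(k)$, are totally ordered by inclusion.
\end{itemize}
\end{definition}

Every path in such a graph is admissible.

\begin{theorem}\label{thm:complete}
Let $G$ be unambiguous and let $\eps$ be allowed. The fraction of initial conditions in $[0,\theta]^n$ whose solutions converge to one of the limit cycles of Theorem~\ref{thm:rule}(a) tends to $1$ as $\delta\to\infty$.
\end{theorem}

The following oriented graphs with no sinks are unambiguous.
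\begin{enumerate}
\item \emph{Graphs with out-degrees at most two and no transitive triangle.} Conditions (U2) and (U3) are automatic.
\item \emph{Graphs whose underlying undirected graph has girth at least seven.} A failure of (U1) or (U2) gives a 3-cycle or a 4-cycle in the underlying graph. A failure of (U3) gives $l,l'\in\Out(k)$ and $h,h'\in\Out(k')$ with $h\in N[l]\setminus N[l']$ and $h'\in N[l']\setminus N[l]$. Then $l,h,k',h',l'$ is an undirected walk of length at most four avoiding $k$, so $k$ lies on a cycle of length at most six.
\item \emph{Cyclic unions of $q\ge3$ independent sets.} These have nonempty layers $\tau_p$, for $p\in\ZZ_q$, with all edges from $\tau_p$ to $\tau_{p+1}$ and no others. Each $\Out(k)$ is a layer, and the sets in (U3) coincide.
\end{enumerate}
In the second family, and in the third when $q\ge4$, every $\eps\in(0,1)$ is allowed.

\subsection{Factorially many limit cycles, and chaos}

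The rule is inconclusive when a decision depends on comparing losers of the same age. The next two results exploit exactly these comparisons.

Let $H_m$ have vertices $p_1,\dots,p_m,q_1,\dots,q_m$ and edges
\[
p_r\to q_r,\qquad q_r\to p_s\quad(s\ne r).
\]
This is an oriented graph with no sinks. When $q_r$ fires, it supports every item except $p_r$, which sends $p_r$ to the back of a queue.

\begin{theorem}\label{thm:factorial}
Let $m\ge4$ and $1/2<\eps<1$. For all sufficiently large $\delta$, and every ordering $r_1,\dots,r_m$ of $1,\dots,m$, the CTLN of $H_m$ has a stable limit cycle with repeating sequence $p_{r_1}q_{r_1}\cdots p_{r_m}q_{r_m}$. It therefore has at least $(m-1)!$ stable limit cycles.
\end{theorem}

For $m\ge12$ this exceeds the number $2^{2m}$ of subsets of neurons.

Next, let $F$ have the 36 vertices $u_{p,r},u'_{p,r},u''_{p,r}$, with $p\in\ZZ_4$ and $r\in\ZZ_3$, and the edges
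\[
u_{p,r},\,u'_{p,r},\,u''_{p,r}\ \to\ u_{p+1,s}\quad(s\neq r),\qquad\quad
u_{p,r}\ \to\ u'_{p+1,r},\,u''_{p+1,r}.
\]
This graph is also oriented with no sinks. Each unprimed vertex has two unprimed out-neighbors.

\begin{theorem}\label{thm:chaos}
Let $0<\eps<1$. For all sufficiently large $\delta$, every infinite directed walk on the unprimed vertices of $F$ is the sequence of a solution. The CTLN of $F$ has positive topological entropy on $[0,\theta]^{36}$.
\end{theorem}

\section{Examples}

\subsection{Phone number networks}

Cyclic unions of independent sets were proposed in \cite{MDIC} as a way to store a string of digits, one per layer. One limit cycle was observed numerically, and the others were inferred by symmetry.

\begin{corollary}
Let $G$ be a cyclic union of $q\ge3$ independent sets $\tau_p$, and let $\eps$ be allowed. For sufficiently large $\delta$, each of the $\prod_p|\tau_p|$ choices of one vertex per layer gives a stable limit cycle. Together they attract a fraction of $[0,\theta]^n$ that tends to $1$ as $\delta\to\infty$.
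\end{corollary}

\begin{proof}
If $q=3$, the only contender of $i\to j\to k$ is $i$. If $q\ge4$, the whole next layer contends. Within a layer $N[w]\setminus N[l]=\{w\}$, so the previous winner wins again. In both cases the lexicographic cycles are exactly those stated. Apply Theorems~\ref{thm:rule} and~\ref{thm:complete}.
\end{proof}

With three vertices per layer there are $3^{n/3}$ such cycles, so Theorem~\ref{thm:rule}(c) is sharp up to the polynomial factor. The same extremal pattern occurs for maximal cliques \cite{MM}.

\subsection{Core motifs}

An induced directed cycle supports a fixed point precisely when no outside vertex receives two or more edges from it \cite{CGM}. The cycle is then said to \emph{survive}. The heuristic of \cite{core} predicts an attractor for each surviving cycle. For 3-cycles and strong inhibition this is always correct.

\begin{corollary}
Let $1/2<\eps<1$. In any simple directed graph, every surviving induced 3-cycle is the sequence of a stable limit cycle for all sufficiently large $\delta$.
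\end{corollary}

\begin{proof}
Let $i\to j\to k\to i$ be the cycle. An out-neighbor of $k$ other than $i$ lies outside the cycle and receives no edge from $i$ or $j$. So the path is admissible and $C=\{i\}$. The same holds at the other two vertices, and Theorem~\ref{thm:rule} applies.
\end{proof}

For longer cycles, edges between outside vertices matter. Consider the unambiguous graph with edges
\[
1\to2\to3\to4\to1,\qquad 1\to5\to6,\qquad 2\to6,\qquad 6\to7\to8\to6 .
\]
Every $\eps\in(0,1)$ is allowed, and the cycle $1234$ survives. After the leaders $3,4,1,2$, however, the loser $5$ has age $\frac52$ while $3$ has age $3$. Hence $6$ beats $3$. The only lexicographic cycle is $678$, and by Theorem~\ref{thm:complete} it attracts all but a vanishing fraction of the box. The activity is diverted by neuron $5$, whose rate during this passage tends to zero as $\delta\to\infty$.

\subsection{Network engineering}

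In the last example a loser throws a switch. This lets us program the rule, much as one programs a model railway \cite{CG}.

\begin{proposition}
Consider unambiguous graphs with out-degrees at most two. For each $m$ there is such a graph with $O(m)$ vertices and a lexicographic cycle of at least $2^m$ steps. Given such a graph and a state with distinct finite ages, it is PSPACE-complete to decide whether a specified vertex ever becomes the leader.
\end{proposition}

\begin{proof}
Ages remain distinct, so the rule is always defined. It depends only on their order, so the problem is in PSPACE.

Take a flowchart whose instructions either test a Boolean variable or assign it a constant. By keeping copies of variables, we may assume that each variable is tested by exactly one instruction. Replace halting by a loop. For each instruction $g$, create vertices $g,g^0,g^1$ and edges $g\to g^0,g^1$. If $g$ is a test, join $g^\sigma$ to the instruction following outcome $\sigma$ by a path with two new interior vertices. If $g$ assigns the value $\sigma$ to the variable tested by $t$, join $g^1$ to the next instruction by such a path, and add the edge $g^0\to t^\sigma$. Add a path of two new vertices into the first instruction. The resulting graph belongs to the first family listed after Theorem~\ref{thm:complete}.

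Say that the variable tested by $t$ has value $\sigma$ if the youngest vertex in the symmetric difference $N[t^0]\,\triangle\,N[t^1]$ lies in $N[t^\sigma]$. These sets are disjoint for different variables. Start at the first instruction, with ages that encode the initial values and make $g^1$ younger than $g^0$ for every assignment $g$. At each instruction both out-neighbors contend. At an assignment $g^1$ wins, and $g^0$ receives age $\frac52$, which sets the variable. At a test the correct branch wins, and the value is preserved. So the rule executes the flowchart.

Flowcharts of polynomial size simulate linear bounded automata, using one block of instructions for each machine state and head position. This gives hardness. An $m$-bit counter needs one test and two assignments per bit, which gives the long cycle.
\end{proof}

By Theorem~\ref{thm:rule}(b), the network carries out these computations when $\eps$ is allowed and $\delta$ is large. For example, if the counter enters a short loop on overflow, the network makes an unprompted transition to a simple rhythm after exponentially many steps.

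\subsection{Discussion}

These results are asymptotic. We have not estimated the thresholds for $\delta$, and the proof of Theorem~\ref{thm:factorial} requires a tower of exponentials of height about $m$. Nothing is claimed at the standard parameters $\eps=1/4$, $\delta=1/2$. Theorem~\ref{thm:complete} leaves open the possibility of further attractors whose basins shrink as $\delta$ grows, and Theorem~\ref{thm:chaos} does not assert that the chaotic set is attracting. Graphs with many transitive triangles, such as tournaments, allow several neurons to have high rates at once and will need a different reduction.

\section{Proofs}\label{sec:proofs}

Rescaling $x$, we take $\theta=1$, so that $y_h\le1$. We always assume $\beta$ is large. Constants in $O(\cdot)$, $o(\cdot)$ and $\asymp$ depend only on the graph, on $\eps$, and on quantities declared to be fixed. From \eqref{eq:ctln},
\begin{equation}\label{eq:y}
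\dot y_h=1-y_h+\sum_lW_{hl}[y_l]_+,\qquad
x_h(t)=e^{-t}\Big(x_h(0)+\int_0^te^\tau[y_h]_+\,d\tau\Big).
\end{equation}
For distinct nonadjacent vertices $w$ and $l$,
\begin{equation}\label{eq:diff}
y_w-y_l=\sum_{h\in N[w]\setminus N[l]}\kappa_hx_h-\sum_{h\in N[l]\setminus N[w]}\kappa_hx_h,
\end{equation}
where $\kappa_w=\kappa_l=\beta$ and $\kappa_h=\beta-a$ otherwise.

\subsection{Passing activity to an out-neighbor}

The first lemma starts at the moment when an out-neighbor of the leader reaches threshold.

\begin{lemma}\label{lem:hand}
Fix $c,M>0$. Let $K=\Out(k)$, and let $C\subseteq K$ have no edge to $K\cup\{k\}$. Suppose that at $t=0$ we have $c\le x_k\le2$, $y_k\ge c$, $y_w=0$ for some $w\in C$, and
\[
y_l\le-\beta^{-M}\quad(l\in C\setminus\{w\}),\qquad
\beta y_l\le-\frac{(1-ay_k)^2}{2\eps}-c\quad(l\in K\setminus C).
\]
Then $x_k$ first equals $1/\beta$ at a time $T=\log(\beta x_k(0))+O(\beta^{-1/2})$, and $x_w(T)=1-O(\beta^{-1}\log\beta)$. On $[0,T]$, all neurons outside $C\cup\{k\}$ are silent, and only $w$ is active after time $O(\beta^{-1/2})$. Each $l\in C\setminus\{w\}$ is active on at most one interval. This interval ends by time $O(\beta^{-1}\log\beta)$, and on it $y_l\le y_w=O(1/\beta)$.
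\end{lemma}

\begin{proof}
While $x_k>1/\beta$, every $h\notin K\cup\{k\}$ has $y_h\le1-\beta x_k<0$. Put
\[
s=\beta t,\qquad v_l=\beta y_l,\qquad V=\sum_{l\in C}[v_l]_+,\qquad f=1-a[y_k]_+\in[\eps,1].
\]
As long as $K\setminus C$ is also silent, \eqref{eq:y} gives, with primes denoting $d/ds$,
\begin{equation}\label{eq:fast}
v_l'=f-V+[v_l]_+-v_l/\beta\quad(l\in K),\qquad y_k'=(1-y_k-V)/\beta .
\end{equation}
The $v_l$ solve the same scalar equation, so their order is preserved. The largest, $v_w$, has derivative $f>0$ whenever it vanishes. Hence $v_w>0$ for $s>0$, and $v_w'\le1$.

\emph{Switching on and off.} Let $U=V-f$, and let $\nu\ge1$ be the number of active members of $C$. Since $f'\le V/\beta$, we have almost everywhere
\[
U'\ge-\nu U+(1-2/\beta)V .
\]
When $U\le0$, this gives $U'\ge f-2V/\beta\ge\eps-2/\beta$. When $U\ge0$, it gives $U'\ge-nU+\eps/2$. So $U$ changes sign exactly once, from negative to positive, at some $s_*\le2/\eps$, and
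\[
\int_0^{s_*}|U|\,ds\le\frac{f(0)^2}{2\eps}+o(1).
\]
A silent $l\in K$ satisfies $(e^{s/\beta}v_l)'=-e^{s/\beta}U$. By hypothesis, no member of $K\setminus C$ reaches threshold. A member of $C$ can switch on only before $s_*$ and off only after $s_*$.

\emph{The losers.} Let $l\in C\setminus\{w\}$. While $l$ is active, $v_l'\le1-v_w\le1-v_l$, so $v_l\le1$. Suppose $l$ is active at a time $s$ with $v_w(s)\ge2+2/\eps$. Then $s-2\ge s_*$, so $l$ is active on $[s-2,s]$. On that interval $v_w\ge2$ and $v_l'\le-1$, which forces $v_l(s)<0$. This contradiction shows that $v_w<2+2/\eps$ while $l$ is active.

The gap $g_l=v_w-v_l$ always satisfies $g_l'\ge-g_l/\beta$, and
\begin{equation}\label{eq:gap}
g_l'=(1-1/\beta)\,g_l\qquad\text{while $l$ is active.}
\end{equation}
It starts at $\beta^{1-M}$ or more, and is less than $v_w$ while $l$ is active. Thus $l$ is silent after $s=O(\log\beta)$.

\emph{The leader.} Once the losers are silent, we have in the original time
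\begin{equation}\label{eq:pair}
\dot y_w=1-a[y_k]_+-y_w\ge\eps-y_w,\qquad \dot y_k=1-y_k-\beta y_w .
\end{equation}
So $y_w$ initially grows at least linearly, and $y_k$ reaches zero by time $O(\beta^{-1/2})$. This happens after $s_*$, since $y_k$ changes by only $O(1/\beta)$ before then. When $y_k\le0$ we have $V>f=1$, so $\dot y_k<-y_k$ and $k$ remains silent. Up to this time $x_k$ has changed by $O(\beta^{-1/2})$, and afterwards it decays at rate one. This gives $T$.

Finally, $\dot y_w=1-y_w$ once $w$ alone is active, so $e^t(1-y_w)=O(1)$ on $[0,T]$. Also $x_w(0)\le1/\beta$, because $y_k(0)>0$. Hence
\begin{equation}\label{eq:xw}
1-x_w(T)=e^{-T}\Big(1-x_w(0)+\int_0^Te^t(1-y_w)\,dt\Big)=O(\beta^{-1}\log\beta).\qedhere
\end{equation}
\end{proof}

\subsection{The step map}

We call $x\in\RR^n_{\ge0}$ \emph{ready} for the path $i\to j\to k$ if
\[
x_j=1/\beta,\qquad |x_k-1|\le\beta^{-1/2},\qquad |\beta^2x_i-\eps|\le\beta^{-1/4},\qquad
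x_h\le\beta^{-5/2}\ \text{ for all other }h.
\]
A \emph{step} follows the solution from $x$ until the first time $T$ at which $x_k=1/\beta$. We write $\hat x=x(T)$. For a vector $\Delta x$ with $\Delta x_j=0$, the symbol $\Delta$ denotes the derivative in the direction $\Delta x$.

\begin{lemma}\label{lem:step}
Fix $M$. Let $x$ be ready for an admissible path $i\to j\to k$, and suppose that $\eps>1/2$ or $C=\Out(k)$. Number the contenders $1,\dots,d$ in decreasing order of $y_l$, and put $w=1$ and $\gamma_l=\beta(y_1-y_l)$. Assume that $\gamma_l\ge\beta^{-M}$ for $2\le l\le d$.
\begin{itemize}
\item[(a)] We have $T=\log(\beta/\eps)+O(\beta^{-1/2})$, $\ \hat x_w=1-O(\beta^{-1}\log\beta)$, and
\begin{equation}\label{eq:step}
\hat x_h=e^{-T}(x_h+\beta^{-2}Z_h)\qquad(h\ne k,w).
\end{equation}
Here $Z_h=0$ for $h\notin C$. With the convention $\gamma_{d+1}=1$,
\begin{equation}\label{eq:Z}
Z_l=\sum_{r=l}^d\frac1{r-1}\log\frac{\gamma_{r+1}}{\gamma_r}+O(1)\asymp\log\beta\qquad(2\le l\le d).
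\end{equation}
The point $\hat x$ is ready for $j\to k\to w$, and satisfies the three displayed bounds in that definition strictly. During the step only $x_k$ and then $x_w$ exceed $3/4$, and never simultaneously.
\item[(b)] The quantities $T$, $Z_l$ and $\hat x$ are differentiable at $x$. Suppose that
\[
\beta^{1/2}|\Delta x_k|\le\rho,\qquad \beta^2|\Delta x_h|\le\rho\ \ (h\ne k),\qquad
|\Delta\gamma_l|\le\rho\gamma_l\ \ (2\le l\le d).
\]
Then $\Delta T=O(\rho\beta^{-1/2})$, $\ \Delta Z_l=O(\rho)$, and $\Delta\hat x_w=O(\rho/\beta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) \emph{Waiting.} Initially $\eta:=1-y_k=O(1/\beta)$. Each $l\in\Out(k)$ has $y_l=-a+O(\beta^{-1/2})$, because $j\notin N[l]$. While only $k$ is active,
\begin{equation}\label{eq:wait}
y_k=1-\eta e^{-t},\qquad y_l=\eps+\big(y_l(0)-\eps+a\eta t\big)e^{-t}\quad(l\in\Out(k)).
\end{equation}
So the first out-neighbor reaches threshold at $t_0=\log(1/\eps)+O(\beta^{-1/2})$, with slope at least $\eps$. At that time $x_k=1+O(\beta^{-1/2})$, and differences between the $y_l$ have been multiplied by $e^{-t_0}$.

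If $d\ge2$, then $i\notin C$, since contenders are nonadjacent. All contenders then receive the same weights from $i$, $j$ and $k$, so $\gamma_l=O(\beta^{-1/2})$. For $l\in\Out(k)\setminus C$, the contribution of $i$ gives $\beta(y_1-y_l)=\eps+o(1)$ at time $0$, and so $\beta y_l(t_0)=-\eps^2+o(1)$. Now $1-ay_k(t_0)=\eps+o(1)$, and $\eps^2>\eps/2$ when $\eps>1/2$. Thus Lemma~\ref{lem:hand} applies at time $t_0$. It gives the estimates for $T$ and $\hat x_w$, and \eqref{eq:y} gives \eqref{eq:step} with
\[
Z_l=e^{t_0}\int e^{s/\beta}[v_l]_+\,ds,\qquad s=\beta(t-t_0).
\]

\emph{The contest.} Let $2\le l\le d$, and use the notation of Lemma~\ref{lem:hand}. Since $V\le ns$, we have $U\le-\eps/2$ for $s\le\eps/(2n)$. So $l$ switches on at $s=O(g_l(0))=o(1)$, where $g_l(0)=e^{-t_0}\gamma_l$. Until then $|g_l'|\le g_l$. Let $s_l$ be the time at which $l$ switches off. At that time $V>f$, so $g_l=v_1\in[\eps/n,\,2+2/\eps]$. By \eqref{eq:gap},
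\begin{equation}\label{eq:sl}
s_l=\log(1/\gamma_l)+O(1),\qquad \int_0^{s_l}g_l\,ds=O(1).
\end{equation}
Let $s_{d+1}=o(1)$ be the time at which the last contender switches on. For $2\le r\le d$, the active contenders on $(s_{r+1},s_r)$ are $1,\dots,r$, and
\begin{equation}\label{eq:v1}
v_1'=f-(r-1+1/\beta)\,v_1+\sum_{l=2}^rg_l .
\end{equation}
On $[0,s_2]$ we have $v_1=O(1)$, and hence $f=\eps+O(\beta^{-1}\log\beta)$ by \eqref{eq:fast}. Integrating \eqref{eq:v1} gives
\[
\int_{s_{r+1}}^{s_r}v_1\,ds=\frac{\eps\,(s_r-s_{r+1})}{r-1}+O(1).
\]
Since $v_l=v_1-g_l$ and $e^{t_0}=\eps^{-1}+O(\beta^{-1/2})$, the formula in \eqref{eq:Z} follows from \eqref{eq:sl}. Its sum lies between $n^{-1}\log(1/\gamma_l)$ and $\log(1/\gamma_l)$, so $Z_l\asymp\log\beta$.

Now $\beta^2\hat x_j=\eps+O(\beta^{-1/2})$, and $\hat x_h=O(\beta^{-3}\log\beta)$ for $h\ne j,k,w$. So $\hat x$ is ready, with strict bounds. Throughout the step, all rates except $x_k$ and $x_w$ are $o(1)$. So is $x_w$ until $k$ falls silent, and afterwards $\dot x_k+\dot x_w\le1-x_k-x_w$. Hence $x_k+x_w\le1+o(1)$, which proves the last assertion.

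\medskip
(b) The difference of two solutions obeys a linear equation, in which the difference of the values $[y_h]_+$ is $\chi_h(t)\in[0,1]$ times the difference of the values $y_h$. As the second initial condition tends to $x$, the coefficient $\chi_h(t)$ tends to the indicator of $y_h(t)>0$ whenever $y_h(t)\ne0$. This excludes only finitely many times in $[0,T]$. By dominated convergence, the flow is differentiable at $x$, and its derivative solves the variational equation with these indicators. The crossings that define $t_0$ and $T$ are transversal, so these times are differentiable too.

By \eqref{eq:wait}, $\Delta t_0=O(\rho\beta^{-1/2})$. From now on we compare solutions at equal times after their respective values of $t_0$. At $s=0$,
\[
\Delta v_1=0,\qquad \Delta g_l=O(\rho g_l),\qquad \Delta y_k,\ \Delta x_k=O(\rho\beta^{-1/2}),\qquad \Delta x_w=O(\rho\beta^{-2}).
\]

\emph{The contest.} Suppose $d\ge2$. On the short interval $[0,s_{d+1}]$, Gronwall's inequality for \eqref{eq:fast} shows that $\Delta y_k$ and the $\Delta v_l$, for $l\in C$, are $O(\rho\beta^{-1/2})$. Before $l$ switches on we have $\Delta g_l'=\Delta v_1-\Delta g_l/\beta$, and this lasts for a time $O(g_l(0))$. While $l$ is active, $\Delta g_l$ and $g_l$ both solve \eqref{eq:gap}. Hence $\Delta g_l=O(\rho g_l)$ on $[0,s_l]$, and \eqref{eq:sl} gives
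\[
\int_0^{s_l}|\Delta g_l|\,ds=O(\rho).
\]
Let $\Phi=\sup_{[0,s_2]}|\Delta y_k|$. By \eqref{eq:v1}, on $(s_{r+1},s_r)$ we have
$|\Delta v_1|'\le-|\Delta v_1|+\Phi+\sum_{l=2}^r|\Delta g_l|$. Integration yields
\[
\sup_{[0,s_2]}|\Delta v_1|+\int_0^{s_2}|\Delta v_1|\,ds=O(\rho+\Phi\log\beta).
\]
The equation for $y_k$ in \eqref{eq:fast} then gives $\Phi=O(\rho\beta^{-1/2})+O\big((\rho+\Phi\log\beta)/\beta\big)$. So $\Phi=O(\rho\beta^{-1/2})$, and the last display is $O(\rho)$. Therefore
\[
|\Delta Z_l|\le Z_l|\Delta t_0|+O(1)\int_0^{s_l}\big(|\Delta v_1|+|\Delta g_l|\big)\,ds=O(\rho).
\]

\emph{After the contest.} Let $E=\beta^{1/2}|\Delta y_w|+|\Delta y_k|$. Then $E=O(\rho\beta^{-1/2})$ up to $s=s_2$, or at $s=0$ if $d=1$. Afterwards \eqref{eq:pair} gives $\dot E\le\beta^{1/2}E$. As $k$ stays active for only a further time $O(\beta^{-1/2})$, the bound on $E$ persists until $k$ falls silent. From then on $\Delta y_w$ decays at rate one. With $\tau=t-t_0$, we thus have $e^\tau\Delta y_w=O(\rho/\beta)$ throughout. By \eqref{eq:y},
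\[
e^{T-t_0}=\beta\Big(x_k(t_0)+\int e^\tau[y_k]_+\,d\tau\Big).
\]
The bracket is $1+o(1)$ and its derivative is $O(\rho\beta^{-1/2})$, which bounds $\Delta T$. Differentiating \eqref{eq:xw}, with time measured from $t_0$, gives $\Delta\hat x_w=O(\rho\beta^{-3/2}\log\beta)=O(\rho/\beta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rule}}

We first attach a region of phase space to each state. Put $\Lambda=(\log\beta)^{1/4}$ and $\bar\mu(\alpha)=\alpha\Lambda\mu(\alpha)$. Let $\alpha$ be a state with finite ages. Let $X$ be a set of \emph{stale} vertices, each of age at least $\frac52$ and strictly older than all vertices outside $X$. Define $R(\alpha,X)$ to be the set of points that are ready for the path of $\alpha$ and satisfy, for every $h$ of age at least $\frac52$,
\[
x_h\le\bar\mu(\alpha(h)),\qquad\text{and also}\qquad x_h\ge\frac{\mu(\alpha(h))}{\alpha(h)\Lambda}\ \text{ if }h\notin X .
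\]
This set is a box in the following coordinates: $\beta^{1/2}x_k$ for the leader, $\log x_h$ for $h\notin X$ of age at least $2$, and $x_h/\bar\mu(\alpha(h))$ for $h\in X$. Let $\|\cdot\|$ be the maximum norm in these coordinates.

If $w$ beats $l$, we call a youngest vertex of $N[w]\setminus N[l]$ a \emph{witness}. A witness is at least as young as $w$.

\begin{lemma}\label{lem:region}
Fix $A$ and $M$, and let $\eps$ be allowed. Let $\alpha$ have an admissible path and ages at most $A$, and let $x\in R(\alpha,X)$.
\begin{itemize}
\item[(a)] If $w$ beats $l$ with a witness outside $X$, then $\gamma=\beta(y_w-y_l)$ satisfies $\gamma\ge\beta^{-A}$ and $\Delta\gamma=O(\gamma\|\Delta x\|)$.
\item[(b)] If $w\in C$ and $\beta(y_w-y_l)\ge\beta^{-M}$ for all other contenders $l$, then $\hat x\in R(\alpha^w,X\setminus C)$, and the bounds defining this region hold strictly.
\end{itemize}
\end{lemma}

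\begin{proof}
(a) None of $i,j,k$ lies in $N[w]\,\triangle\,N[l]$. So the witness has some age $\alpha_0\ge\frac52$, and its rate is at least $\mu(\alpha_0)/(A\Lambda)$. Every older vertex $h$ has $\bar\mu(\alpha(h))\le A\Lambda\mu(\alpha_0)/\log\beta$, which is negligible in comparison. This applies to all stale vertices and to all negative terms in \eqref{eq:diff}. Both claims follow from \eqref{eq:diff}.

(b) Apply Lemma~\ref{lem:step}(a). Each loser has $\hat x_l\asymp\beta^{-3}\log\beta\asymp\mu(\frac52)$. If $i\ne w$, then $\hat x_i\asymp\mu(3)$. For each remaining vertex of new age at least $\frac72$, the ratio $x_h/\mu(\alpha(h))$ changes by a factor $1+O(\beta^{-1/2})$, while the tolerance grows by a factor of at least $1+1/A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}(a)]
Take a state on a lexicographic cycle of $P$ steps, and let $X$ be its set of vertices of infinite age. Every other vertex contends in each period, so its age never exceeds $P+\frac32$. Let $\alpha$ be obtained by giving the vertices of $X$ age $P+2$. We call $R=R(\alpha,X)$ the \emph{trapping region} of this periodic state.

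No winner is stale, so no witness is stale. By Lemma~\ref{lem:region}, every solution starting in $R$ follows the cycle for $P$ steps. It ends in the region with the same ages outside $X$ and age $2P+2$ on $X$, which is contained in $R$. This defines a return map $R\to R$.

By Lemma~\ref{lem:region}(a), we may apply Lemma~\ref{lem:step}(b) at each step with $\rho=O(\|\Delta x\|)$. In the new coordinates, \eqref{eq:step} gives the following bounds on the derivative.
\begin{itemize}
\item The components for $w$ and $j$ are $O(\beta^{-1/2}\|\Delta x\|)$, and $\hat x_k$ is constant.
\item The component for a loser is $O(\|\Delta x\|/\log\beta)$, since $Z_l\asymp\log\beta$ and $\Delta Z_l=O(\rho)$.
\item Every other component grows in absolute value by at most $O(\beta^{-1/2}\|\Delta x\|)$.
\end{itemize}
Each vertex outside $X$ contends during the period, so after $P$ steps its component is $o(\|\Delta x\|)$. Returning to the coordinates of $R$ multiplies the components for $X$ by $\bar\mu(2P+2)/\bar\mu(P+2)=o(1)$.

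The return map is therefore a contraction of the box $R$. Its fixed point attracts all of $R$. By the strict bounds, $R$ is a neighborhood of this point in the transversal section $\{x\ge0: x_j=1/\beta\}$. We obtain a stable limit cycle, with sequence and period given by Lemma~\ref{lem:step}(a). By part (c), proved below, one threshold for $\delta$ serves for all lexicographic cycles.
\end{proof}

The \emph{ranking} of a state is the ordering of the vertices by age, with ties. The ranking determines the path, the contenders, the winner and the next ranking. Let $D$ be the number of possible rankings.

\begin{lemma}\label{lem:trap}
Suppose $P\ge1$ steps of the rule lead from a state $\alpha_1$ with finite ages to a state $\alpha_2$ with the same ranking. Let $Y$ be the set of vertices that did not contend in these steps. Changing the ages in $\alpha_2$ to $\infty$ on $Y$ gives a periodic state, which repeats the same steps. For large $\beta$ and any stale set $X\subseteq Y$, its trapping region contains $R(\alpha_2,X)$.
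\end{lemma}

\begin{proof}
The rule repeats the same $P$ steps forever, so the three youngest vertices of $\alpha_1$ are not in $Y$. From $\alpha_2$ onward, ages on $Y$ are therefore at least $P+\frac52$. All other ages are periodic and at most $P+\frac32$. No witness for a winner then lies in $Y$, so making those ages infinite changes no winner. The inclusion holds because $\bar\mu$ is decreasing on any bounded range of ages $\alpha\ge\frac52$ when $\beta$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}(b)]
The initial point lies in $R(\alpha,\emptyset)$. By Lemma~\ref{lem:region}, the solution follows the rule for $D$ steps. Two of the $D+1$ states have the same ranking, so Lemma~\ref{lem:trap} places the solution in a trapping region.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}(c)]
Fix a path $i\to j\to k$, and consider the sequences of leaders issuing from periodic states with this path. Distinct periodic states give distinct sequences. After $t$ steps, call a vertex \emph{known} if it is one of $i,j,k$ or has contended in those steps. The first $t$ winners determine the ages of the known vertices, and these are at most $t+2$. All other ages are at least $t+\frac52$.

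Suppose two sequences agree for $t$ steps and then choose $w\ne w'$. Then $N[w]\,\triangle\,N[w']$ contains no known vertex, since otherwise the comparison would have the same result in both. In particular, $w$ and $w'$ are unknown, and they now become known. So a branching into $r\ge2$ continuations uses up at least $r$ unknown vertices. As $r\le3^{r/3}$, induction on the number of unknown vertices bounds the number of sequences by $3^{n/3}$. There are at most $n^3$ paths.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}

We first show that, in an unambiguous graph, the rule can be inconclusive only because of the initial condition.

\begin{lemma}\label{lem:sift}
Let $G$ be unambiguous. Start from a state in which all vertices outside the path have age $\frac52$ and form the stale set. Apply any number of moves $(\alpha,X)\mapsto(\alpha^w,X\setminus C)$ with $w\in C$. In the resulting state there is a nonempty $S\subseteq C$ such that every member of $S$ beats every member of $C\setminus S$ with a witness outside $X$, and either $|S|=1$ or $S\subseteq X$.
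\end{lemma}

\begin{proof}
Let $k$ be the leader. By (U1) and (U2),
\begin{equation}\label{eq:common}
h\in N[l]\cap N[l']\ \text{ for distinct } l,l'\in\Out(k)\quad\Longrightarrow\quad\Out(h)=\Out(k).
\end{equation}
Taking $h=i$ shows that $C=\Out(k)$ whenever $|C|\ge2$.

Begin with $S=C$, and run through the age classes $B$ outside $X$ from youngest to oldest, stopping if $|S|=1$. We claim that the sets $N[l]\cap B$, for $l\in S$, are totally ordered by inclusion. We retain those $l$ for which the set is largest. The retained vertices then agree on all classes examined so far, and they beat every discarded vertex.

The claim is clear if $|B|=1$. Otherwise $B$ consists of losers of a single step, with leader $k'$ and winner $w'$, and $|\Out(k')|\ge3$. If $\Out(k')\ne\Out(k)$, the claim follows from (U3).

It remains to exclude $\Out(k')=\Out(k)$. In that case $w'\in C$, and $w'$ is younger than $B$. Take distinct $l,l'\in S$. The vertex $w'$ lies in $N[w']$ but in no $N[l'']$ for another contender $l''$, so $w'\notin S$. It was therefore discarded because of some $h\in N[l]\cap N[l']$ with $h\notin N[w']$. This contradicts \eqref{eq:common}.

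If the process ends with $|S|\ge2$, then $l\in N[l]\setminus N[l']\subseteq X$ for all distinct $l,l'\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Put $J=(n+1)(D+1)$ and $M=n(J+4)$.

\emph{Discarding a small set.} The points of $(0,1)^n$ whose $2^n$ subset sums are distinct form an open set of full measure. Fix a compact subset $\Omega$ of it, with measure as close to $1$ as desired. Constants may depend on $\Omega$.

The vector field \eqref{eq:ctln} is Lipschitz, with divergence $-n$ almost everywhere because $W_{hh}=0$. By Liouville's formula, its flow multiplies volume by $e^{-nt}$. For $l\ne l'$, the coefficient of $x_l$ in $y_l-y_{l'}$ is at least $a$. So the slab $|y_l-y_{l'}|\le\beta^{-M}$ has volume $O(\beta^{-M})$ in the unit box. After discarding initial conditions of total measure $o(1)$, we may assume that
\begin{equation}\label{eq:generic}
|y_l-y_{l'}|>\beta^{-M}\quad\text{for all }l\ne l'\text{ at the times }(r+\tfrac12)\log\beta,\quad r=1,\dots,J+3 .
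\end{equation}
We show that every remaining $x^0\in\Omega$ enters a trapping region.

\emph{The first leaders.} The numbers $Q_h=\sum_{l\notin N[h]}x^0_l$ are positive and distinct, since $G$ is oriented and has no sinks. Let $k_0$ minimize $Q_h$. Initially all neurons are silent, and $y_h=1-e^{-t}(\beta Q_h+O(1))$. So $k_0$ reaches threshold first, at time $\log\beta+O(1)$. At that moment all rates are $O(1/\beta)$. The other inputs $y_h=1-Q_h/Q_{k_0}+o(1)$ are bounded, and separated from zero and from each other.

Measure time $\tau$ from this moment. While only $k_0$ is active, $y_{k_0}=1-e^{-\tau}$. For $h\notin\Out(k_0)\cup\{k_0\}$, the derivative of $e^\tau y_h$ is $e^\tau(1-\beta y_{k_0})$. This is positive only for $\tau=O(1/\beta)$, so $h$ stays silent. For $l\in\Out(k_0)$ we have $\eps-y_l\le\dot y_l\le1-y_l$, and differences between these inputs decay as $e^{-\tau}$. Thus one out-neighbor $k_1$ reaches threshold at a time $\tau\asymp1$, while the others are bounded away from threshold.

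Lemma~\ref{lem:hand} applies with $C=\Out(k_0)$. At a time $2\log\beta+O(1)$, we obtain $x_{k_0}=1/\beta$, $\ x_{k_1}=1-O(\beta^{-1}\log\beta)$, and all other rates $O(\beta^{-2})$.

Since time $\frac32\log\beta$, only $k_1$ has been active, so differences between the inputs of its out-neighbors have decayed as $e^{-t}$. By \eqref{eq:generic},
\begin{equation}\label{eq:sep}
\beta|y_l-y_{l'}|\ge\beta^{-M}\quad\text{for distinct out-neighbors $l,l'$ of the leader.}
\end{equation}
The computation of $t_0$ from \eqref{eq:wait} uses only the estimates now available. We may therefore apply Lemma~\ref{lem:hand} again, with $C=\Out(k_1)$. After a further time $\log(\beta/\eps)+O(\beta^{-1/2})$, the solution is ready for a path $k_0\to k_1\to k_2$, and all other rates are $O(\beta^{-3}\log\beta)$. It lies in $R(\alpha,X)$ for an initial pair $(\alpha,X)$ as in Lemma~\ref{lem:sift}.

\emph{Entering a trapping region.} Each of the next $J$ steps lasts $\log\beta+O(1)$. So \eqref{eq:generic} gives \eqref{eq:sep} at the start of each one, by the same argument. Lemma~\ref{lem:region}(b) then shows inductively that the solution moves from $R(\alpha,X)$ to $R(\alpha^w,X\setminus C)$, where $w$ is the contender with the largest input. By Lemma~\ref{lem:region}(a), $w$ belongs to the set $S$ of Lemma~\ref{lem:sift}. If a step leaves $X$ unchanged, then $|S|=1$, and the step obeys the rule.

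The set $X$ shrinks at most $n$ times. Among the $J$ steps there are thus $D$ consecutive ones that leave it unchanged. Two states in this stretch have the same ranking, and Lemma~\ref{lem:trap} places the solution in a trapping region. All ages involved are at most $J+3$, so the threshold for $\beta$ is uniform over $\Omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:factorial}}

\begin{proof}
Permuting the indices is an automorphism of $H_m$, so it suffices to treat the ordering $1,\dots,m$. Put $d=m-2$. The path $q_{m-1}\to p_m\to q_m$ is admissible, with contenders $p_1,\dots,p_d$. If $p_1$ wins, the next path is admissible with sole contender $q_1$. Let $\Psi$ denote these two steps, followed by the relabeling $s\mapsto s-1$ modulo $m$. The result is again ready for $q_{m-1}\to p_m\to q_m$. We seek an attracting fixed point of $\Psi$.

Define
\[
\omega_s=\beta^2x_{p_s}-\beta(\beta-a)x_{q_s},\qquad \gamma_s=\omega_1-\omega_s .
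\]
By \eqref{eq:diff}, $\gamma_2,\dots,\gamma_d$ are the gaps of Lemma~\ref{lem:step}, provided they are positive and increasing. At a ready point $\gamma_{d+1}=\eps+o(1)$, so using this value in place of $1$ changes \eqref{eq:Z} only by $O(1)$.

Let $T$ be the total duration of the two steps, so that $e^{-T}\asymp\beta^{-2}$. For $2\le s\le d+1$, equation \eqref{eq:step} sends $\omega_s$ to $e^{-T}(\omega_s+Z_s)$, where $Z_{d+1}=0$. The gaps at $\Psi(x)$ are therefore
\begin{equation}\label{eq:queue}
\hat\gamma_s=e^{-T}\big(Z_2-Z_{s+1}+\gamma_{s+1}-\gamma_2\big),\qquad 2\le s\le d .
\end{equation}
By \eqref{eq:Z}, the bracket equals
\[
\sum_{r=2}^s\frac1{r-1}\log\frac{\gamma_{r+1}}{\gamma_r}+O(1).
\]

\emph{Existence.} Let $L_1=\log\beta$ and $L_{r+1}=\log L_r$. Let $\mathcal Q$ be the set of ready points with
\[
L_{d+1-s}^{1/2}\le\beta^2\gamma_s\le L_{d+1-s}^2\qquad(2\le s\le d).
\]
This set is compact and convex. It is nonempty: take $x_{q_s}=0$ for $s\le d$, $\ x_{p_1}=\beta^{-3}$, and $x_{p_s}=\beta^{-3}-\beta^{-4}L_{d+1-s}$ for $2\le s\le d$. On $\mathcal Q$ we have $\beta^{-2}\le\gamma_2<\dots<\gamma_{d+1}$, so $\Psi$ is defined and continuous. Moreover,
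\[
\log(\gamma_{s+1}/\gamma_2)\asymp L_{d+1-s}\qquad(2\le s\le d).
\]
For $s=d$ this follows from $\gamma_{d+1}\asymp1$. For $s<d$ we have $\log(\beta^2\gamma_{s+1})\asymp L_{d+1-s}$, whereas $\log(\beta^2\gamma_2)\asymp L_d$ is of smaller order.

Hence the bracket in \eqref{eq:queue} is $\asymp L_{d+1-s}$, and so is $\beta^2\hat\gamma_s$. Thus $\Psi(\mathcal Q)\subseteq\mathcal Q$ with strict bounds, and Brouwer's theorem gives a fixed point $x^*$.

\emph{Stability.} At $x^*$, measure $\Delta x$ by the least $\rho$ satisfying the hypotheses of Lemma~\ref{lem:step}(b). This is a norm. By that lemma and \eqref{eq:step}, after each step the first two hypotheses hold with $O(\rho\beta^{-1/2})$ in place of $\rho$. The second step has no gaps to control. The bracket in \eqref{eq:queue} has derivative $O(\rho)$, and $\Delta T=O(\rho\beta^{-1/2})$. Hence
\[
|\Delta\hat\gamma_s|/\hat\gamma_s=O(\rho/L_{d+1-s})=o(\rho).
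\]
So the derivative of $\Psi$ at $x^*$ has norm $o(1)$, and $x^*$ is attracting.

The relabeling commutes with the flow and has order $m$. Therefore $\Psi^m$ is the return map after $2m$ steps, and $x^*$ lies on a stable limit cycle with the stated sequence. Different cyclic orderings give different sequences, and hence different limit cycles.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chaos}}

We follow a curve of initial conditions and show that its image crosses both available choices, as in the theory of topological horseshoes \cite{KY}.

\begin{proof}
Every edge of $F$ increases $p\in\ZZ_4$ by one. So every path is admissible, with $C=\Out(k)$. Consider a path of unprimed vertices ending at $k=u_{p,r}$. Write $\ZZ_3=\{r,s,s'\}$. The contenders are
\[
w=u_{p+1,s},\qquad u_{p+1,s'},\qquad u'_{p+1,r},\qquad u''_{p+1,r}.
\]
Let $\gamma_2$ be the gap from $w$ to the other unprimed contender, and let $\gamma_3\le\gamma_4$ be the gaps to the primed ones. Call a continuous family of ready points, parametrized by a compact interval, a \emph{crossing for $w$} if
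\[
\gamma_3,\gamma_4\in[\beta^{-1},\beta^{-1}\log^2\beta]\ \text{ throughout, and the range of $\gamma_2$ is }[\beta^{-3/2},\beta^{-7/6}].
\]
Crossings exist in the unit box. Give the path vertices the rates $\eps\beta^{-2},\beta^{-1},1$. Give $w$ the rate $2\beta^{-3}$, and $u_{p+1,s'}$ the rate $2\beta^{-3}-\gamma_2\beta^{-2}$. Set all other rates to zero.

Apply one step to a crossing. By \eqref{eq:Z},
\[
Z_3,\,Z_4=\big(\tfrac13+o(1)\big)\log\beta,\qquad Z_2=Z_3+\log(\gamma_3/\gamma_2)+O(1).
\]
So $Z_2/\log\beta$ takes both values $\frac12+o(1)$ and $\frac56+o(1)$ along the crossing.

The next contenders are $u_{p+2,r}$, $u_{p+2,s'}$, $u'_{p+2,s}$ and $u''_{p+2,s}$. Among the three losers, only the unprimed one has an edge to the first of these, and only the two primed ones have edges to the second. No loser has an edge to the last two. Apart from $w$ and the losers, every vertex in layers $p+1$ and $p+2$ now has rate $O(\beta^{-3})$. By \eqref{eq:diff} and \eqref{eq:step}, the four new values of $\beta y$ are, up to a common summand, $\eps\beta^{-1}\log\beta$ times
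\[
Z_2/\log\beta+o(1),\qquad \tfrac23+o(1),\qquad o(1),\qquad o(1).
\]
The difference between the first two values of $\beta y$ is continuous along the crossing, and it takes both values $(\pm\frac16+o(1))\,\eps\beta^{-1}\log\beta$. By the intermediate value theorem, for either sign there is a compact subinterval on which the difference has that sign and its absolute value has range $[\beta^{-3/2},\beta^{-7/6}]$. On this subinterval the gaps to the primed contenders are $\asymp\beta^{-1}\log\beta$.

Thus the image of a crossing contains a crossing for either unprimed out-neighbor of $w$. The estimates are uniform over all crossings, so the argument can be repeated indefinitely at a fixed large $\beta$. An infinite walk determines nested compact parameter intervals, and any point in their intersection has that walk as its sequence.

Along these solutions, each leader comes within $o(1)$ of rate $1$, and two rates never exceed $3/4$ together. Two of them that stay within distance $1/10$ of each other therefore have the same leaders in the same order. Each step takes less than $\log(\beta/\eps)+1$. The $2^\ell$ walks of length $\ell$ from a given vertex thus give solutions that are $1/10$-separated by time $(\ell+1)(\log(\beta/\eps)+1)$. The topological entropy is at least $\log2/(\log(\beta/\eps)+1)>0$.
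\end{proof}

\end{document}
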